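# Necessary and Sufficient Conditions for the Weak Convergence of Normalized Stochastic Approximations with Stationary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the algorithm $X_{n+1}=X_n+A(n+1)^{-\alpha}h(X_n,\xi_n)$, $0<\alpha\le1$, near a point $\theta$. Let $\{\xi_n\}$ be stationary and ergodic, with $h(\theta,\xi_n)$ integrable. Let $h$ be differentiable at $\theta$, with an integrable local Lipschitz bound and a mean Jacobian satisfying the usual stability condition. We show that the interpolated normalized errors converge weakly if and only if the normalized errors are tight and the partial sum processes of $h(\theta,\xi_n)$ converge weakly. The limit need not be Gaussian.

Under a weak tail condition on the maximal partial sums, or an iterated logarithmic mixing rate, tightness can be replaced by convergence of $X_n$ to $\theta$ in probability. For affine $h$ it can then be dropped. The tail condition is the best possible of its kind. In particular, there are bounded ergodic noises obeying Donsker's theorem for which $X_n\to\theta$ w.p. 1 but $n^{\alpha/2}(X_n-\theta)$ is not tight.

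## 1. Introduction

Let $A$ be a matrix, let $0<\alpha\le 1$, and consider the $R^r$-valued recursion

$$X_{n+1}=X_n+A(n+1)^{-\alpha}h(X_n,\xi_n).\tag{1.1}$$

Kushner and Huang [1] proved that interpolations of $n^{\alpha/2}(X_n-\theta)$ converge weakly to a stationary Gaussian diffusion. They assumed that $X_n\to\theta$ w.p. 1, and that the Jacobians have bounded second moments and average out w.p. 1 over windows of about $n^\alpha$ steps. They also required $h(\theta,\xi_n)$ to be stationary, with six moments and two summability conditions on its conditional moments.

Later work covers Markov and state-dependent noise by means of Poisson equations or perturbed test functions [2], [3], [4]. Borkar et al. [5] obtain the functional limit for $\alpha>1/2$ under a Donsker–Varadhan drift condition, and [6] extends their moment bounds to smaller $\alpha$. The idea of transferring a limit theorem from the noise to the iterates appears in [7], [8], [9], mainly for gains of order $1/n$. Stable limits for independent data are given in [11], [12], and finite time bounds for long memory noise in [13].

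The closest result for general stationary data is that of Li and Wu [10]. They obtain the diffusion limit for constant step least squares with merely integrable Jacobians, when the noise satisfies Hannan's $L^2$ condition. As in [10], we control random matrix products by ergodic averages. As in [1] and [10], we sum the noise by parts.

These limit theorems give sufficient conditions. Here we give necessary and sufficient ones, for every $\alpha\in(0,1]$ and for normalizations of any index in $(0,1)$. The standing assumptions are that $h(\theta,\xi_n)$ is stationary and integrable, that the mean linearization is stable, and that an averaging condition holds. That condition is satisfied both in the setting of [1] and in the ergodic setting of the abstract.

Theorem 2 shows that the interpolations converge exactly when the normalized errors are tight and the noise has a functional limit. Under the tail condition (B4) or the mixing condition (B5), convergence in probability may replace tightness. This contains the main theorem of [1], and it requires no second moments, no Markov structure and no convergence w.p. 1. Theorem 3 shows that (B4) is sharp. We do not treat state-dependent noise or convergence of moments.

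Section 2 sets out the assumptions. Tightness is proved in Section 3, the limit theorem in Section 4, and sharpness in Section 5.

## 2. Notation and Formulation of the Problem

Put $\gamma_n=(n+1)^{-\alpha}$, $\nu_n=1/\gamma_n$, $t_n=\sum_{i<n}\gamma_i$ and $m(t)=\max\{k:t_k\le t\}$. Write

$$Y_n=X_n-\theta,\qquad h_n=h(\theta,\xi_n),\qquad S_n=\sum_{i<n}h_i,\qquad M_n=\max_{k\le n}|S_k|.$$

The function $h$ is Borel and the probability space is complete. The letter $K$ stands for various constants.

Let $b$ be positive, nondecreasing and continuously differentiable on $[1,\infty)$, with $ub'(u)/b(u)\to\eta\in(0,1)$. Integration gives, for each $\beta'<\eta$,

$$b(yu)\le Ky\,b(u)\quad(y,u\ge1),\qquad b(k)\le K(k/n)^{\beta'}b(n)\quad(1\le k\le n).\tag{2.1}$$

Define

$$\sigma_n=n^{-\alpha}b(n^\alpha),\qquad U_n=Y_n/\sigma_n,\qquad U^N(t)=U_{m(t_N+t)},\qquad Z^u(t)=S_{\lfloor ut\rfloor}/b(u).$$

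The classical case is $b(u)=\sqrt u$, where $U_n=n^{\alpha/2}Y_n$.

**Facts on weak convergence.** Processes take values in $D^r[0,\infty)$ with the Skorokhod $J_1$ topology [14]. We use two standard facts.

First, let a sequence of processes be tight and let $T,\rho>0$. Then there is a $K$ such that each process is, with probability at least $1-\rho$, within $\rho$ on $[0,T]$ of a step function whose supremum and variation are at most $K$.

Second, let $z_N\to z$. Convergence is preserved under addition of, or multiplication by, functions converging locally uniformly to continuous limits. It is also preserved under time changes converging locally uniformly to an increasing homeomorphism of $[0,\infty)$. The indefinite integrals of $z_N$ converge locally uniformly. Finally, $z_N(T_N+\cdot)\to z(T+\cdot)$ if $T_N\to T$ and $z$ is continuous at $T$.

**Assumptions.** The standing assumptions are (B1)–(B3). The labels (A1)–(A8) refer to [1].

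**(B1)** $\{h_n\}$ is strictly stationary and $E|h_0|<\infty$.

**(B2)** There are random matrices $F_n$ with

$$Y_{n+1}=(I+\gamma_nF_n)Y_n+\gamma_nAh_n,\tag{2.2}$$

a matrix $G=AH$, and integrable variables $L_n\ge0$ with the following property. For each $\varepsilon\in(0,1]$ there are $\delta\in(0,\infty]$, a finite random $n_0$, and variables $D_n\ge0$ such that $\{(D_n,L_n)\}$ is stationary, $ED_0\le\varepsilon$, and

$$\Big|\sum_{i=k}^{n-1}\gamma_i(F_i-G)\Big|\le\varepsilon+\sum_{i=k}^{n-1}\gamma_iD_i,\qquad \sum_{i=k}^{n-1}\gamma_i|F_i|\le1+\sum_{i=k}^{n-1}\gamma_iL_i\tag{2.3}$$

whenever

$$n_0\le k\le n\quad\text{and}\quad |Y_i|\le\delta\ \text{ for }k\le i<n.\tag{2.4}$$

If $\delta=\infty$ is allowed for every $\varepsilon$, we speak of the *global case*.

**(B3)** Let $\kappa=0$ if $\alpha<1$, and $\kappa=1-\eta$ if $\alpha=1$. The spectrum of $\bar H=G+\kappa I$ lies in the open left half plane.

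Note that (B3) makes $G$, and hence $A$, invertible. The next lemma gives two ways of checking (B2).

**Lemma 1.** *Condition (B2) holds in each of the following cases.*

*(a) $\{\xi_n\}$ is stationary and ergodic, $h(\cdot,\xi_0)$ is w.p. 1 differentiable at the point $\theta$, and $|h(x,\xi_0)-h_0|\le\ell(\xi_0)|x-\theta|$ on a fixed neighborhood of $\theta$, with $E\ell(\xi_0)<\infty$. Here $H=Eh_x(\theta,\xi_0)$. If also $h$ is affine in $x$, we are in the global case.*

*(b) Conditions (A1)–(A3) of [1] hold.*

**Proof.** (a) Let $H_n=h_x(\theta,\xi_n)$ and

$$\omega_n(\delta)=\sup_{0<|y|\le\delta}|h(\theta+y,\xi_n)-h_n-H_ny|/|y|.$$

For small $\delta$ we have $\omega_0(\delta)\le2\ell(\xi_0)$, so $E\omega_0(\delta)\to0$ as $\delta\to0$. Put $r_n=h(X_n,\xi_n)-h_n-H_nY_n$ and $F_n=A(H_n+r_nY_n'/|Y_n|^2)$, with $0/0=0$. Then (2.2) holds, and so does the second part of (2.3), with $L_n=3|A|\ell(\xi_n)$.

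Given $\varepsilon'>0$, choose $\delta$ with $E\omega_0(\delta)\le\varepsilon'$. Choose a bounded truncation $\hat H_n$ of $H_n$ with $E|H_0-\hat H_0|\le\varepsilon'$. By the ergodic theorem there is a $J$ for which $\tilde H_n=J^{-1}\sum_{l<J}\hat H_{n+l}$ satisfies $E|\tilde H_0-H|\le2\varepsilon'$. Now

$$\hat H_n-\tilde H_n=Q_n-Q_{n+1},\qquad Q_n=J^{-1}\sum_{l<J}\sum_{i<l}\hat H_{n+i}.$$

The $Q_n$ are uniformly bounded, and

$$\Big|\sum_{i=k}^{n-1}\gamma_i(Q_i-Q_{i+1})\Big|\le2\gamma_k\sup_i|Q_i|.$$

Thus the first part of (2.3) holds for large $k$, with

$$D_n=|A|\big(|H_n-\hat H_n|+|\tilde H_n-H|+\omega_n(\delta)\big),\qquad ED_0\le4|A|\varepsilon'.$$

For affine $h$ we have $\omega_n\equiv0$, so $\delta=\infty$ is allowed.

(b) Take $F_n=A\int_0^1h_x(\theta+sY_n,\xi_n)\,ds$. By (A2), $F_n-Ah_x(\theta,\xi_n)\to0$ w.p. 1. Condition (A3) says that the $\gamma_i$-weighted partial sums of $h_x(\theta,\xi_i)-H$, and of $|h_x(\theta,\xi_i)|-\tau$ for a constant $\tau$, tend to zero w.p. 1, uniformly over each successive unit interval of $t$. At most $t_n-t_k+2$ such intervals cover $[t_k,t_n]$. Hence (2.3) holds with $D_i=\varepsilon$ and $L_i=|A|\tau+1$. Q.E.D.

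**Remark on (B2).** Case (a) asks for no rate in the ergodic theorem. By contrast, (A3) fails even for i.i.d. Jacobians when $E|H_0|^{1/\alpha}=\infty$.

The proofs below use (2.2) only for $n\ge n_0$. They therefore cover any noise that agrees with a stationary one after a finite random time. By coupling [18], this includes aperiodic positive Harris chains with any initial law.

## 3. Tightness of the Normalized Errors

Define $q(x)=\sup_nP\{M_n>xb(n)\}$. Let $x_0=2$ and

$$x_{j+1}=e^{x_j}\quad(\alpha<1),\qquad x_{j+1}=x_j^2\quad(\alpha=1).$$

The tail condition is

**(B4)** $\sum_jq(x_j)<\infty$.

It holds if $q(x)=O((\log\log x)^{-p})$ for some $p>1$. When $\alpha<1$, one may replace $\log\log x$ by $\log^*x$, the number of logarithms needed to bring $x$ below 1.

Two lemmas prepare for Theorem 1. The first concerns the products

$$C(k,n)=(I+\gamma_{n-1}F_{n-1})\cdots(I+\gamma_kF_k),\qquad C(n,n)=I.$$

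**Lemma 2.** *Assume (B2), and let the eigenvalues of $G$ have real parts less than $-c<0$. There is a $K_0\ge1$, independent of $\varepsilon$, such that, after $n_0$ is increased, (2.4) implies*

$$|C(k,n)|\le K_0\exp\Big[-c(t_n-t_k)+\sum_{i=k}^{n-1}\gamma_iD_i^*\Big],\qquad D_i^*=K_0(D_i+\varepsilon+\varepsilon L_i).\tag{3.1}$$

**Proof.** A quadratic Liapunov function gives a norm with $\|I+\gamma G\|\le e^{-c\gamma}$ for small $\gamma$. Let $C^\circ$ be the product with $G$ in place of each $F_i$. Put

$$\mu(k,n)=\sum_{i=k}^{n-1}\gamma_i(1+L_i),\qquad d(k,n)=\sum_{i=k}^{n-1}\gamma_iD_i.$$

Suppose first that $\mu(k,n)\le1$. We have

$$C(k,n)-C^\circ(k,n)=\sum_{i=k}^{n-1}C^\circ(i+1,n)\,\gamma_i(F_i-G)\,C(k,i).$$

Here $\sum\gamma_i\le1$ and $\sum\gamma_i|F_i|\le2$, so the two outer factors have supremum and variation in $i$ at most $K$. Summation by parts and (2.3) bound the sum by $K(\varepsilon+d(k,n))$. Since $t_n-t_k\le1$, it follows that

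$$\|C(k,n)\|\le\exp[-c(t_n-t_k)+K(\varepsilon+d(k,n))].\tag{3.2}$$

For $n=k+1$, (3.2) follows directly from (2.3), whatever the size of $\mu$.

Now cut a general interval, from the left, into maximal pieces with $\mu\le1$ (possibly empty), each followed by a single step. Every such pair except the last has $\mu>1$, so there are at most $2(1+\mu(k,n))$ pieces. Multiplying the bounds (3.2) gives (3.1). Q.E.D.

For $1\le l\le n$ let $M_{n,l}=\max_{p\le l}|S_n-S_{n-p}|$. By stationarity, $P\{M_{n,l}>2xb(l)\}\le q(x)$.

**Lemma 3.** *Assume (B1) and (B4).*

*(a) If $\alpha<1$ and $a>0$, the variables $\max_{1\le l\le n}e^{-al/u}M_{n,l}/b(u)$, for $n,u\ge1$, are tight.*

*(b) If $\alpha=1$ and $0\le\beta<\eta$, the variables $\max_{1\le l\le n}(n/l)^\beta M_l/b(n)$ are tight.*

**Proof.** (a) Take $J$ so large that $e^{ay/2}\ge\max(y,2y/a)$ for $y\ge x_J$. Put $y_0=x_J$ and $y_{j+1}=e^{ay_j/2}$. Then $y_{j+1}\ge y_j$ and $y_{j+2}\ge e^{y_j}$, so

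$$\sum_jq(y_j)\le2\sum_{j\ge J}q(x_j).$$

Let $l_j=\min(n,\lfloor y_ju\rfloor)$. Outside a set of at most this probability, (2.1) gives $M_{n,l_j}\le Ky_j^2b(u)$ for all $j$. If $y_ju<l\le y_{j+1}u$, we then have

$$M_{n,l}\le Ke^{ay_j}b(u)\le Ke^{al/u}b(u).$$

If $l\le y_0u$, we have $M_{n,l}\le Ky_0^2b(u)$. Since $J$ can be arbitrarily large, (a) follows.

(b) Choose $\beta'\in(\beta,\eta)$ and $\tau>1$ with $a=\beta'-\tau\beta>0$, and an integer $p$ with $\tau^p\ge2$. Put $y_0=x_J^{1/a}$ and $y_{j+1}=y_j^\tau$. Then $y_j^a\ge x_{J+\lfloor j/p\rfloor}$. Outside a set of probability at most $(p+1)\sum_{j\ge J}q(x_j)$, we have $M_n\le x_Jb(n)$ and, for all $j$ with $y_j\le n$,

$$M_{\lfloor n/y_j\rfloor}\le y_j^a\,b(\lfloor n/y_j\rfloor)\le Ky_j^{a-\beta'}b(n)=Ky_{j+1}^{-\beta}b(n).$$

Thus $M_l\le K(l/n)^\beta b(n)$ for $n/y_{j+1}<l\le n/y_j$. For $l>n/y_0$ we have $M_l\le x_Jy_0^\beta(l/n)^\beta b(n)$. Q.E.D.

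We shall use the maximal ergodic inequality: for a stationary sequence $e_i\ge0$,

$$P\Big\{\sum_{i=k}^{k+l-1}e_i>\lambda l\ \text{ for some }l\ge1\Big\}\le Ee_0/\lambda.\tag{3.3}$$

The same bound holds for sums taken backward from a fixed index.

Put $V(i,j)=A\sum_{p=i}^{j-1}\gamma_ph_p$. Iterating (2.2) and summing by parts gives

$$Y_j=C(k,j)[Y_k+V(k,j)]-\sum_{i=k}^{j-1}C(i+1,j)\,\gamma_iF_i\,V(i,j).\tag{3.4}$$

**Theorem 1.** *Assume (B1)–(B4). If $X_n\to\theta$ in probability, or if we are in the global case, then $\{U_n\}$ is tight. When $\alpha=1$ and the eigenvalues of $G$ have real parts less than $-1$, tightness of $\{M_n/b(n)\}$ can replace (B4).*

**Proof.** Fix $\rho>0$.

*Part 1. $\alpha<1$ and $X_n\to\theta$ in probability.* Take $c$ as in Lemma 2 and put $\lambda=c\min(1-\eta,1-\alpha)/16$. Choose $\varepsilon$ with $ED_0^*\le\rho\lambda$. We may take $\delta\le1$. For large $n$ set

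$$u=\nu_n,\qquad w=\lceil(2/c)u\log u\rceil,\qquad k=n-w.$$

Since $w=o(n)$, we have $1/u\le\gamma_i\le2/u$ on $[k,n]$. By (3.3) and Lemma 3 there is an $x$ such that, for all large $n$, with probability at least $1-6\rho$ the following hold for all $1\le l\le w$:

$$k\ge n_0,\qquad |Y_k|\le\delta/(2K_0),\tag{3.5}$$

$$\sum_{i=k}^{k+l-1}D_i^*\le\lambda l,\qquad\sum_{i=n-l}^{n-1}D_i^*\le\lambda l,\qquad\sum_{i=n-l}^{n-1}L_i\le xl,\tag{3.6}$$

$$M_{n,w}\le xb(w),\qquad M_{n,l}\le xb(u)e^{cl/(4u)}.\tag{3.7}$$

We work on this event. Since the weights are monotone, $|V(i,j)|\le KM_{n,n-i}/u$ for $k\le i<j\le n$.

We first show that the iterates stay in the $\delta$-ball. Let $k<j\le n$, and suppose that $|Y_i|\le\delta$ for $k\le i<j$. By (3.1) and the first bound in (3.6),

$$|C(k,j)|\le K_0,\qquad |C(i,j)|\le K_0e^{2\lambda w/u}\le Ku^{(1-\eta)/4}\quad(k\le i\le j).$$

Also

$$|V(i,j)|\le Kxb(w)/u=u^{\eta-1+o(1)},\qquad \sum_{i=k}^{j-1}\gamma_i|F_i|\le1+2xw/u=O(\log u).$$

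So (3.4) gives $|Y_j|\le\delta/2+u^{-3(1-\eta)/4+o(1)}$, where the $o(1)$ is deterministic and independent of $j$. For large $n$ this is at most $\delta$. By induction, (2.4) holds on $[k,n]$.

Now take $j=n$. The second bounds in (3.6) and (3.7) give

$$|C(n-l,n)|\le K_0e^{-cl/(2u)},\qquad |V(n-l,n)|\le Kx\sigma_ne^{cl/(4u)}.$$

Group the terms of (3.4) according to $su<n-i\le(s+1)u$. By (2.3) and the third bound in (3.6),

$$|Y_n|\le K_0e^{-cw/(2u)}|Y_k|+Kx\sigma_n\sum_{s\ge0}e^{-cs/4}\big(1+2x(s+1)\big).\tag{3.8}$$

The first term is at most $1/u=o(\sigma_n)$. This proves tightness.

*Part 2. $\alpha<1$, global case.* Keep $\lambda$, $\varepsilon$ and $u$, but take $w=\lfloor n/2\rfloor$ and $k=n-w$. No confinement argument is needed, and (3.8) follows as before, with no bound on $Y_k$ assumed.

By (3.3), outside a further set of probability $\rho$ we have $\sum_{i<l}D_i^*\le\lambda l$ for all $l$. Since the $\gamma_i$ decrease,

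$$\sum_{i<n}\gamma_iD_i^*\le\lambda t_n\le cn^{1-\alpha}/16.$$

Fix $k_1$ with $P\{n_0>k_1\}\le\rho$. On $\{n_0\le k_1\}$, (2.2) and (3.1) give

$$|Y_k|\le K_0e^{cn^{1-\alpha}/16}\Big(|Y_{k_1}|+|A|\sum_{i<n}|h_i|\Big).$$

The bracket is $O_P(n)$, while $cw/(2u)\sim cn^{1-\alpha}/4$. So the first term of (3.8) is again negligible compared with $\sigma_n$.

*Part 3. $\alpha=1$.* By (B3) we can choose $c$ as in Lemma 2, $\beta\in[0,\eta)$ and $\lambda>0$ with $c'=c-\lambda>1-\beta$. If the eigenvalues of $G$ have real parts less than $-1$, we take $\beta=0$. The conclusion of Lemma 3(b) is then just tightness of $M_n/b(n)$.

Choose $\varepsilon$ with $ED_0^*\le\rho\lambda$. For large $x$, with probability at least $1-2\rho$,

$$\sum_{i<l}D_i^*\le\lambda l,\qquad\sum_{i<l}L_i\le xl\qquad\text{for all }l.$$

For any sequence $e_p$ with partial sums $E_l=\sum_{p<l}e_p$, we have

$$\sum_{p=i}^{j-1}\frac{e_p}{p+1}=\frac{E_j}{j}-\frac{E_i}{i+1}+\sum_{l=i+1}^{j-1}\frac{E_l}{l(l+1)}.\tag{3.9}$$

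Applying this to $D^*$ and $L$ shows that, on intervals satisfying (2.4),

$$|C(i,j)|\le Ke^{-c'(t_j-t_i)},\qquad\sum_{p=i}^{j-1}\gamma_p|F_p|\le1+x(1+t_j-t_i).\tag{3.10}$$

The ergodic theorem shows that $S_l/l$ converges w.p. 1. The limit is zero because $S_l/b(l)$ is tight. Hence $s_k=\sup_{l\ge k}|S_l|/l\to0$ w.p. 1. By (3.9), $|V(i,j)|\le|A|s_k(2+t_j-t_i)$ for $i\ge k$.

Group the terms of (3.4) by the integer part of $t_j-t_i$. As long as (2.4) holds on $[k,j]$, we get

$$|Y_j|\le K|Y_k|+K(1+x)s_k.$$

Fix $k\ge1$ so large that, with probability at least $1-\rho$, we have $k\ge n_0$ and the right side is at most $\delta$. By induction, (2.4) then holds for every $n\ge k$. In the global case only $k\ge n_0$ is needed.

By Lemma 3(b) there is an $x'$ such that, for each $n$, with probability at least $1-\rho$ we have $|S_l|\le x'b(n)(l/n)^\beta$ for all $1\le l\le n$. Then (3.9) yields

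$$|V(i,n)|\le Kx'\sigma_n(n/i)^{1-\beta}\le Kx'\sigma_ne^{(1-\beta)(t_n-t_i)}.$$

Since $c'>1-\beta$, (3.4) and (3.10) give

$$|Y_n|\le K(k/n)^{c'}|Y_k|+Kx'(1+x)\sigma_n.$$

The first term is $o(\sigma_n)$ because $c'>1-\eta$. Q.E.D.

## 4. Weak Convergence of the Interpolations and Its Converse

Let $\psi$ be the strong mixing coefficient of $\{h_n\}$. Thus $\psi(x)$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over all $k$, all $E\in\sigma(h_i,i\le k)$ and all $E'\in\sigma(h_i,i\ge k+x)$. An alternative to (B4) is

**(B5)** $\sum_j\psi(x_j)^{1/2}<\infty$.

This holds, for example, if $\psi(x)=O((\log\log x)^{-3})$. It places no restriction on the Jacobians.

**Lemma 4.** *If (B1) and (B5) hold and $\{M_n/b(n)\}$ is tight, then (B4) holds.*

**Proof.** Take $K_1$ with $q(K_1)\le1/2$. For large $x$ let $l=\lfloor x/(4KK_1)\rfloor$, with $K$ from (2.1). The events

$$\Big\{\max_{k\le n}|S_{2in+k}-S_{2in}|>xb(n)\Big\},\qquad0\le i<l,$$

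have the common probability $p=P\{M_n>xb(n)\}$. Each implies $M_{2ln}>K_1b(2ln)$, so their union has probability at most $1/2$. The Cauchy–Schwarz inequality, applied to the number of events that occur, gives

$$(lp)^2\le\tfrac12\big[lp+l^2(p^2+\psi(n))\big].$$

Hence $p\le1/l+\psi(n)^{1/2}$. For $n<\sqrt x$, Markov's inequality gives $p\le Kx^{-1/2}$. Therefore

$$q(x)\le Kx^{-1/2}+\psi(\sqrt x)^{1/2}.$$

Since $\sqrt{x_{j+1}}\ge x_j$, (B4) follows. Q.E.D.

Define

$$W^N(t)=\sum_{i=N}^{m(t_N+t)-1}h_i/b(\nu_i).$$

With a process $Z$ starting at zero we associate

$$W(t)=Z(t)\quad(\alpha<1),\qquad W(t)=\int_0^{e^t-1}(1+s)^{-\eta}\,dZ(s)\quad(\alpha=1),\tag{4.1}$$

the integral being defined by parts. The map $Z\mapsto W$ is invertible. For $\eta=1/2$ it takes a Wiener process to a Wiener process with the same covariance.

**Lemma 5.** *Under (B1), $\{W^N\}$ converges weakly if and only if $\{Z^n\}$ does. The limits are related by (4.1) and have no fixed discontinuities.*

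**Proof.** The process $S^N(t)=(S_{N+\lfloor\nu_Nt\rfloor}-S_N)/b(\nu_N)$ has the law of $Z^{\nu_N}$. Let $\phi_N$ be piecewise linear with $\phi_N(k/\nu_N)=t_{N+k}-t_N$, and let $g_N(s)=b(\nu_N)/b((N+s\nu_N)^\alpha)$. Then, exactly,

$$W^N(\phi_N(t))=\int_0^tg_N\,dS^N,\qquad S^N(t)=\int_0^t\frac{d(W^N\circ\phi_N)}{g_N}.$$

Locally uniformly, $(\phi_N(t),g_N(t))$ tends to $(t,1)$ if $\alpha<1$, and to $(\log(1+t),(1+t)^{-\eta})$ if $\alpha=1$. The derivatives $g_N'$ converge locally uniformly too.

Integrate both identities by parts and apply the extended continuous mapping theorem. It shows that $W^N$ converges if and only if $Z^{\nu_N}$ does, with limits related by (4.1).

Next, $Z^u(t)=Z^v(ut/v)\,b(v)/b(u)$ and $\nu_{N+1}/\nu_N\to1$. So convergence of $Z^u$ along $\{\nu_N\}$, along the integers, and along the reals are all equivalent. The same identity shows that the limit $Z$ is self-similar. One fixed discontinuity would then make every $t>0$ a fixed discontinuity, but there can be only countably many. Q.E.D.

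**Lemma 6.** *Assume (B1)–(B3). Let $\{U_n\}$ be tight, and let either $\{W^N\}$ or $\{U^N\}$ be tight. Then, uniformly on bounded intervals,*

$$U^N(t)=U_N+\int_0^t\bar HU^N(s)\,ds+AW^N(t)+o_P(1).\tag{4.2}$$

**Proof.** We have $\sigma_{n+1}=\gamma_nb(\nu_n)$ and $\sigma_n/\sigma_{n+1}=1+(\kappa+o(1))\gamma_n$. So (2.2) becomes

$$U_{n+1}=U_n+\gamma_n\tilde F_nU_n+Ah_n/b(\nu_n),\qquad\tilde F_n=(1+o(1))F_n+(\kappa+o(1))I,\tag{4.3}$$

with deterministic $o(1)$ terms. Fix $T$ and put $N'=m(t_N+T)$.

We claim that $\max_{N\le i\le N'}|U_i|=O_P(1)$. This is immediate if $\{U^N\}$ is tight. Otherwise, take the $\delta$ belonging to $\varepsilon=1$. Let $N''$ be the first $i\ge N$ with $|Y_i|>\delta$, or $N'$ if that comes earlier. By (2.3), $\sum_{i=N}^{N''-1}\gamma_i|\tilde F_i|=O_P(1)$. Gronwall's inequality and tightness of $\{W^N\}$ give $\max_{N\le i\le N''}|U_i|=O_P(1)$. Thus $Y_{N''}\to0$ in probability, so $P\{N''=N'\}\to1$, and the claim follows.

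Consequently, for every $\varepsilon$, (2.4) holds on $[N,N']$ with probability tending to one. Since $E\sum_{i=N}^{N'-1}\gamma_iD_i\le\varepsilon T$ and $\varepsilon$ is arbitrary,

$$\Delta_N=\max_{N\le j\le N'}\Big|\sum_{i=N}^{j-1}\gamma_i(\tilde F_i-\bar H)\Big|=o_P(1),\qquad\Gamma_N=\sum_{i=N}^{N'-1}\gamma_i|\tilde F_i-\bar H|=O_P(1).$$

For any vectors $v_i$, summation by parts gives

$$\max_{j\le N'}\Big|\sum_{i=N}^{j-1}\gamma_i(\tilde F_i-\bar H)U_i\Big|\le\Delta_N\Big(\max|v_i|+\sum|v_{i+1}-v_i|\Big)+\Gamma_N\max|U_i-v_i|.\tag{4.4}$$

Given $\rho>0$, we can choose $v_i$ with supremum and variation $O_P(1)$ such that $\max|U_i-v_i|\le\rho$ with probability at least $1-\rho$. If $\{U^N\}$ is tight, use the step function approximation of Section 2. If $\{W^N\}$ is tight, approximate $AW^N$ in that way and add $U_i-AW^N(t_i-t_N)$, whose supremum and variation are $O_P(1)$ by (4.3).

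Since $\rho$ is arbitrary, the left side of (4.4) is $o_P(1)$. Summing (4.3) now gives (4.2). Q.E.D.

Given $W$, let $U^\circ$ solve

$$dU=\bar HU\,dt+A\,dW\tag{4.5}$$

pathwise, with $U^\circ(0)=0$. By *the stationary solution* of (4.5) we mean the weak limit of $U^\circ(T+\cdot)$ as $T\to\infty$. Its existence and stationarity are part of the next theorem.

**Theorem 2.** *Assume (B1)–(B3).*

*(i) $\{U^N\}$ converges weakly if and only if $\{U_n\}$ is tight and $\{Z^n\}$ converges weakly. If $Z^n\Rightarrow Z$ and $\{U_n\}$ is tight, the limit is the stationary solution of (4.5), with $W$ given by (4.1).*

*(ii) Suppose also that (B4) holds, or that (B5) holds, or that $\alpha=1$ and the eigenvalues of $G$ have real parts less than $-1$. Then $\{U^N\}$ converges weakly if and only if $X_n\to\theta$ in probability and $\{Z^n\}$ converges weakly. In the global case the condition on $X_n$ can be omitted.*

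*(iii) Let $b(u)=\sqrt u$ and let $B$ be a standard Wiener process. The limit in (i) or (ii) is the stationary solution of*

$$dU=\bar HU\,dt+AR^{1/2}dB\tag{4.6}$$

*if and only if $Z$ is a Wiener process with covariance $Rt$.*

**Proof.** *Part 1. Necessity.* Let $U^N\Rightarrow U$. Then $U_N=U^N(0)$ is tight, and Lemma 6 gives

$$W^N\Rightarrow A^{-1}\Big[U(\cdot)-U(0)-\int_0^\cdot\bar HU(s)\,ds\Big].\tag{4.7}$$

By Lemma 5, $\{Z^n\}$ converges.

*Part 2. Sufficiency.* Let $\{U_n\}$ be tight and $Z^n\Rightarrow Z$. Then $W^N\Rightarrow W$. Solving (4.2) gives

$$U^N(t)=e^{\bar Ht}U_N+AW^N(t)+\int_0^t\bar He^{\bar H(t-s)}AW^N(s)\,ds+o_P(1).$$

Hence $\{U^N\}$ is tight. Every subsequential limit has the form

$$\hat U(t)=e^{\bar Ht}\hat U(0)+\hat U^\circ(t),\tag{4.8}$$

where $\hat U^\circ$ has the law of $U^\circ$, and the law of $\hat U(0)$ belongs to a fixed tight family.

To identify the limit we use the shift argument of [1]. Let $U^N\Rightarrow U$ along a subsequence, fix $T>0$, and put $N_T=m(t_N-T)$. Then $U^N=U^{N_T}(T_N+\cdot)$, where $T_N=t_N-t_{N_T}\to T$. Along a further subsequence, $U^{N_T}$ converges to a process $\hat U$ of the form (4.8). This process has no fixed discontinuities, so $U$ has the law of $\hat U(T+\cdot)$.

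By (B3), $\sup_{t\ge0}|e^{\bar H(T+t)}\hat U(0)|\to0$ in probability as $T\to\infty$, uniformly over the possible initial laws. Therefore $U^\circ(T+\cdot)\Rightarrow U$, and the law of $U$ does not depend on the subsequence. Replacing $T$ by $T+s$ shows that $U$ is stationary. This proves (i).

*Part 3.* Tightness of $\{U_n\}$ implies $X_n\to\theta$ in probability, since $\sigma_n\to0$. Conversely, convergence of $\{Z^n\}$ makes $\{M_n/b(n)\}$ tight. Theorem 1 then applies in each case of (ii), with the help of Lemma 4 under (B5). This proves (ii).

Assertion (iii) follows from (4.7) and the remarks after (4.1). Q.E.D.

**Relation to [1].** Conditions (A1)–(A4) and (A6) give (B1)–(B3) with $b(u)=\sqrt u$. Parts 1 and 2 of the proof of [1, Theorem 2] show that, under (A6)–(A8), $W^N$ converges to a Wiener process. The moment calculation there, with unit weights, gives $E|S_n|^4\le Kn^2$. By [14, Theorem 12.2], $q(x)\le Kx^{-4}$. So the theorem of [1] is a special case of Theorem 2.

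**Examples.** Assume (B3) and the conditions of Lemma 1(a), and let $Eh_0=0$. Assume also that $X_n\to\theta$ in probability or that $h$ is affine in $x$.

1. Let $E|h_0|^2<\infty$ and $\sum_nn^{-3/2}\|E(S_n\mid h_i,i\le0)\|_2<\infty$, for the two-sided version of $\{h_n\}$. This condition is weaker than (A8). By [15], Donsker's theorem holds and $EM_n^2\le Kn$. Hence the limit is (4.6).

2. Let $\{h_n\}$ be geometrically strongly mixing, with $E|h_0|^2\log^+|h_0|<\infty$. Donsker's theorem holds by [16], and (B5) holds. Again the limit is (4.6).

3. Let the $h_n$ be i.i.d. in the normal domain of attraction of a stable law of index $p\in(1,2)$, and take $b(u)=u^{1/p}$. Then (B5) holds, and $Z$ is a stable Lévy process.

4. Let $\{h_n\}$ be fractional Gaussian noise of index $\eta$, and take $b(u)=u^\eta$. Then $E|S_n|^p\le K_pn^{\eta p}$ for all $p$, so (B4) follows from [14, Theorem 12.2]. Here $Z$ is fractional Brownian motion.

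Convergence w.p. 1 can really fail in these examples. Take $h(x,\xi)=-x+\xi$, $A=1$, $\alpha<1/2$, and centered i.i.d. $\xi_n$ with finite variance and $E|\xi_0|^{1/\alpha}=\infty$. Example 1 applies. But w.p. 1, $\gamma_n\xi_n$ does not tend to zero, so $X_n$ does not converge.

## 5. Sharpness of the Tail Condition

Take $b(u)=\sqrt u$, and consider the scalar algorithm

$$X_{n+1}=X_n+\gamma_n(-cX_n+\xi_n),\qquad X_0=0,\qquad c=9/16.\tag{5.1}$$

For stationary integrable noise it satisfies (B1)–(B3) in the global case, with $\theta=0$. We show that a bound on $q$ which does not imply (B4) cannot guarantee tightness. The noise will be an i.i.d. sequence plus a coboundary, a familiar device in counterexamples to limit theorems (see [17]).

**Theorem 3.** *Let $0<\alpha\le1$. Let $q^*:[1,\infty)\to(0,1]$ be nonincreasing and tend to zero, with $\sum_jq^*(x_j)=\infty$. There is a bounded, centered, stationary and ergodic sequence $\{\xi_n\}$ such that, for (5.1):*

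*(a) $Z^n$ converges weakly to a standard Wiener process;*

*(b) $q(x)\le q^*(x)+2e^{-x^2/8}$ for $x\ge4$;*

*(c) $X_n\to0$ w.p. 1;*

*(d) $|U_n|\to\infty$ in probability along a subsequence.*

**Proof.** *Part 1. Construction.* For $j\ge j_0$ put

$$z_j=x_{2j},\qquad T_j=\lfloor\log z_j\rfloor,\qquad p_j=q^*(x_{2j+1})/3.$$

Then $p_j\downarrow0$, $\sum p_j=\infty$ and $\sum1/T_j<\infty$. Take $j_0$ so large that $T_j\ge2$, $x_{2j+1}\ge8z_j$ and $\sum_{j\ge j_0}1/z_j\le1$. If $\alpha<1$, then $\log z_j=e^{z_{j-1}}$, and we also require $T_j\ge2^j(z_{j-1}^4+2)$.

Split the indices into consecutive finite blocks $J_s$ with $\sum_{j\in J_s}p_j\ge s$. Let $\mu_s$ be a power of 2. For $j\in J_s$ define

$$w_j=\mu_s,\quad n_s=\lceil\mu_s^{1/\alpha}\rceil\quad(\alpha<1),\qquad\qquad w_j=\mu_sz_j^{-8},\quad n_s=\mu_s\quad(\alpha=1).$$

Let $I_j=(w_jz_j^{-4},w_jz_j^4)$. Choose the $\mu_s$ to grow so fast that:

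- each $w_j$ is an integer with $w_j\ge z_j^4$;
- intervals $I_j$ from different blocks are disjoint;
- $\max_{j\in J_s}(T_j+2)w_j/n_s\to0$.

For $\alpha=1$ the last requirement is automatic. In that case $z_{j+1}=z_j^4$, so all the $I_j$ are disjoint.

Put $d_j=\lceil z_j^4\rceil$ and $\Lambda_j=d_jT_jw_j$. The function

$$f_j(k)=z_jw_j^{-1/2}\sum_{i=0}^{d_j-1}\big(w_j-|k-iT_jw_j|\big)^+$$

is a row of $d_j$ disjoint tents. Each has height $z_jw_j^{1/2}$ and sum $z_jw_j^{3/2}$.

Let $e_l^j$, for integer $l$, be Bernoulli variables with mean $p_j/\Lambda_j$. Let $\zeta_k$ be symmetric random signs, and let all these variables be independent. Define

$$g_k^j=\max_le_l^jf_j(k-l),\qquad g_k=\sum_jg_k^j,\qquad\xi_k=\zeta_k+g_{k+1}-g_k.$$

Counting the positions $l$ that can contribute gives

$$P\{g^j\not\equiv0\text{ on }[0,n]\}\le p_j\min\Big\{1+\frac n{\Lambda_j},\ \frac{n+2w_j}{T_jw_j}\Big\}.\tag{5.2}$$

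The case $n=0$ and the Borel–Cantelli lemma show that $g_k$ is finite w.p. 1. Also

$$|g^j_{k+1}-g^j_k|\le z_jw_j^{-1/2}\le1/z_j.$$

Hence $|\xi_k|\le2$ and $E\xi_k=0$. Being a stationary function of an i.i.d. sequence, $\{\xi_k\}$ is ergodic.

*Part 2. Proof of (a) and (b).* Let $M_n^j=\max_{k\le n}|g_k^j-g_0^j|$. The bounds on height and slope give

$$M_n^j/\sqrt n\le z_j\min\{(w_j/n)^{1/2},(n/w_j)^{1/2}\}.\tag{5.3}$$

Call $j$ *active* at $n$ if $n\in I_j$. The right side of (5.3) is always at most $z_j$, and it is at most $1/z_j$ when $j$ is inactive. So the inactive indices contribute at most 1 to $\sum_jM_n^j/\sqrt n$. Their contribution tends to zero by dominated convergence.

For every $i$ and $n$ we have

$$P\{M_n^j\ne0\text{ for some active }j\ge i\}\le3p_i.\tag{5.4}$$

Indeed, the least active $j\ge i$ has $n\le\Lambda_j$, and contributes at most $2p_i$ by (5.2). Larger active indices $j$ occur only if $\alpha<1$. They lie in the same block, so $n<w_jz_{j-1}^4$, and each contributes at most $2^{-j}p_j$.

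Each fixed $j$ is inactive for large $n$. So (5.4) shows that $\max_{k\le n}|g_k-g_0|/\sqrt n\to0$ in probability. Donsker's theorem for $\{\zeta_k\}$ now gives (a).

For $x\ge4$, let $i$ be the least index with $z_i>x/8$. The indices $j<i$ contribute at most $\sum_{j<i}z_j\le x/4$, and the inactive ones at most $x/4$. By (5.4) and Hoeffding's maximal inequality,

$$q(x)\le3p_i+2e^{-x^2/8}.$$

Since $x<8z_i\le x_{2i+1}$, we have $3p_i\le q^*(x)$. This proves (b).

*Part 3. Proof of (c).* Write

$$X_n=\sum_{k<n}v_k\xi_k,\qquad v_k=v_k(n)=\gamma_k\prod_{i=k+1}^{n-1}(1-c\gamma_i).$$

Then $\sum v_k\le1/c$. Since $c>1/2$, we also have $\sum v_k^2=O(\gamma_n)$, and $v_k=o(\sigma_n)$ for each fixed $k$. Moreover,

$$v_{k-1}/v_k=(1+1/k)^\alpha(1-c\gamma_k).$$

So there is a $k_1$ such that, for $k_1\le k<n$, the differences $v_{k-1}-v_k$ have one sign and absolute value at least $\gamma_kv_k/4$. If $\alpha=1$, we can take $k_1=1$. Summation by parts gives

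$$\sum_{k<n}v_k(g_{k+1}-g_k)=v_{n-1}g_n-v_0g_0+\sum_{k=1}^{n-1}(v_{k-1}-v_k)g_k.\tag{5.5}$$

Apply (5.5) with the bounded sequence $g^j$ in place of $g$. The right side tends to zero, and the left side is at most $1/(cz_j)$ in absolute value. By dominated convergence in $j$, (5.5) itself tends to zero. Also $\sum v_k\zeta_k\to0$ w.p. 1, by Hoeffding's inequality and the Borel–Cantelli lemma. This proves (c).

*Part 4. Proof of (d).* We have $\sum v_k\zeta_k=O_P(\sigma_n)$ and $v_{n-1}=\sigma_n^2$. The sequence $\{g_k\}$ is nonnegative and stationary. So (5.5) gives

$$|U_n|\ge\frac1{4\sigma_n}\sum_{k=k_1}^{n-1}\gamma_kv_kg_k-O_P(1).\tag{5.6}$$

Take $n=n_s$. For $j\in J_s$, consider the event that one of the tents making up $g^j$ has its peak in

$$(n-(T_j+1)w_j,\ n-w_j]\quad(\alpha<1),\qquad\qquad[w_j,\ (T_j+1)w_j)\quad(\alpha=1).$$

Exactly $\Lambda_j$ positions $l$ produce this event, so its probability is at least $1-e^{-p_j}$. By independence, it occurs for some $j\in J_s$ with probability at least $1-e^{-s}$. We bound the sum in (5.6) from below using that one tent.

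If $\alpha<1$, then $\gamma_kw_j\to1$ uniformly for $n-(T_j+2)w_j\le k\le n$ as $s\to\infty$. On the tent, for large $s$,

$$\gamma_kv_k\ge K^{-1}w_j^{-2}e^{-3T_j/4}\ge K^{-1}w_j^{-2}z_j^{-3/4}.$$

Since $\sigma_n\le w_j^{-1/2}$, the first term on the right of (5.6) is at least $z_j^{1/4}/K$.

If $\alpha=1$, then $\gamma_kv_k\ge K^{-1}k^{c-2}n^{-c}$. That term is therefore at least

$$K^{-1}(T_j+2)^{c-2}z_j(w_j/n)^{c-1/2}=K^{-1}(T_j+2)^{c-2}z_j^{1/2}.$$

Both lower bounds tend to infinity uniformly over $j\in J_s$ as $s\to\infty$. This proves (d). Q.E.D.

For example, let $\alpha=1$ and let the noise in (5.1) obey Donsker's theorem. The bound $q(x)=O((\log\log x)^{-p})$ guarantees the limit (4.6) when $p>1$, and does not when $p=1$. For $\alpha<1$ the same is true with $\log^*x$ in place of $\log\log x$.

## References

1. H. J. Kushner and H. Huang, "Rates of convergence for stochastic approximation type algorithms", Report AFOSR-TR-79-0084, Brown University (1978).
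2. A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer (1990).
3. H. J. Kushner and G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer (2003).
4. G. Fort, "Central limit theorems for stochastic approximation with controlled Markov chain dynamics", arXiv:1309.3116.
5. V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis and S. Meyn, "The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning", arXiv:2110.14427.
6. C. K. Lauand and S. Meyn, "Revisiting step-size assumptions in stochastic approximation", arXiv:2405.17834.
7. D. Ruppert, "Almost sure approximations to the Robbins–Monro and Kiefer–Wolfowitz processes with dependent noise", Ann. Probab. 10 (1982), pp. 178–187.
8. H. Walk, "Limit behaviour of stochastic approximation processes", Statistics & Decisions 6 (1988).
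9. E. Berger, "An almost sure invariance principle for stochastic approximation procedures in linear filtering theory", Ann. Appl. Probab. 7 (1997), pp. 444–459.
10. X. Li and W. B. Wu, "Gaussian limits for SGD without stationary moments", arXiv:2610.05599.
11. J. Blanchet, A. Mijatović and W. Yang, "Limit theorems for stochastic gradient descent with infinite variance", preprint (2024).
12. B. Głowacki, R. Kulik and P. Soulier, "Convergence of stochastic gradient descent with mini-batching and infinite variance", arXiv:2605.07184.
13. S. Chandak, A. Yadav, A. Ozgur and N. Bambos, "Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis", arXiv:2603.19648.
14. P. Billingsley, *Convergence of Probability Measures*, Wiley (1968; 2nd ed. 1999). Theorem numbers refer to the first edition.
15. M. Peligrad and S. Utev, "A new maximal inequality and invariance principle for stationary sequences", Ann. Probab. 33 (2005), pp. 798–815.
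16. P. Doukhan, P. Massart and E. Rio, "The functional central limit theorem for strongly mixing processes", Ann. Inst. H. Poincaré Probab. Statist. 30 (1994), pp. 63–82.
17. D. Giraudo and D. Volný, "A strictly stationary β-mixing process satisfying the central limit theorem but not the weak invariance principle", arXiv:1304.7960.
18. T. Lindvall, *Lectures on the Coupling Method*, Wiley (1992).
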